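# How Many FIFO Classes Give the Sojourn Time Tail of SRPT? Sharp Limits for Heavy-Tailed Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stable single server queue with Poisson arrivals and i.i.d. job sizes that are regularly varying with index $\alpha>1$, in which at most $K$ jobs may be started and unfinished at any time. We determine the largest tail index of the sojourn time over all stationary schedules of this kind, including those that idle or know the future. This index does not depend on the load. It is attained by $K$ first in first out (FIFO) classes under preemptive static priority, fed by a splitter with $K-1$ counters. It equals $\alpha$ if and only if
$$\alpha\ge\alpha_K\triangleq\Big(2\cos\frac{\pi}{2K+1}-1\Big)^{-1}.$$

For $\alpha>\alpha_K$, a splitter that depends only on $K$ reproduces the sojourn time asymptotics of shortest remaining processing time first (SRPT), including the constant. Given a number $p\in(\alpha_K,\alpha)$, the same can be done using only comparisons of each job with preceding arrivals. For Pareto sizes, $\alpha>\alpha_K$ is also necessary for these asymptotics. In that case two classes suffice exactly when $\alpha$ exceeds the golden ratio, and the required number of classes grows like $\pi/(2\sqrt{\alpha-1})$ as $\alpha\downarrow1$. All results are proved for a wider class of arrival processes.

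**Keywords:** comparison scheduling, adaptive thresholds, static priority, limited preemption, SRPT, heavy tails, medium size jobs

## Introduction

The scheduling discipline has a large effect on the delays in a queue with heavy-tailed jobs. Consider the M/G/1 queue with load $\rho<1$ and job size $B$ regularly varying with index $\alpha>1$. Under FIFO, the tail of the sojourn time $V$ is of order $x\mathbb P[B>x]$, so its index is $\alpha-1$. Under processor sharing (PS), foreground background processor sharing and SRPT,
$$\mathbb P[V>x]\sim\mathbb P[B>(1-\rho)x];\tag{0.1}$$
see Zwart and Boxma (2000), Núñez-Queija (2002) and the survey by Borst et al. (2003). The constant in (0.1) is optimal; see Wierman and Zwart (2012) and Appendix A of Yu and Scully (2024). However, these three disciplines keep an unbounded number of partially served jobs. Some preemption is unavoidable: Anantharam (1999) showed that without it the mean sojourn time is infinite for $\alpha<2$.

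The classical compromise, proposed by Schrage and Miller (1966), is to split the jobs into a few priority classes. Fixed size thresholds were analyzed by Bansal and Gamarnik (2006) and Chen and Dong (2021). Jelenković, Kang and Tan (2008) made the classification adaptive by assigning a job to class $k$ when $k$ of the preceding $m$ arrivals are larger. They proved that the workload of class $k$ has a tail of order $x\mathbb P[B>x]^{k+1}$. Adaptive thresholds in front of a few FIFO queues have also been proposed for packet switches by Alcoz et al. (2020). Yet, when each class is served in FIFO order, fixed thresholds and fixed comparison windows both leave the tail index at most $\alpha-1$, for any finite number of classes (Remark 3).

The best earlier result that we know of with a bounded number of partially served jobs is due to Nair, Wierman and Zwart (2010). They showed that PS restricted to the $K$ oldest jobs has index $\min\{\alpha,(\alpha-1)(K-\lfloor K\rho\rfloor)\}$ when $K\rho$ is not an integer. Reaching index $\alpha$ in this way requires $K>1/((\alpha-1)(1-\rho))$. The recent work of Li et al. (2026) treats heavy-tailed tail optimality under a different constraint, the division of capacity among several servers.

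In this paper we find the best tail index that any stationary schedule with at most $K$ partially served jobs can have, and we show that $K$ FIFO classes attain it (Theorem 1.1). When $\alpha>\alpha_K$ they attain (0.1) itself, even if the splitter can only compare jobs (Theorem 1.2). For example, take the measured file size index $\alpha=1.44$ used by Jelenković, Kang and Tan (2008). Two classes then give a finite mean sojourn time and three give (0.1), at every load below one. Limited PS needs $K=31$ to reach index $\alpha$ at load $0.9$.

The answer is governed by medium size jobs, as the case $K=2$ shows informally. While a job of size $x$ is in service, about $x^{1-a\alpha}$ jobs of size $x^a$ arrive. If they wait for it, they contribute a tail with index $\alpha-1+a\alpha$. If they preempt it, each of them blocks the server for a time $x^a$, which contributes a tail with index $(\alpha-1)(1+1/a)$. Some cutoff $a$ makes both indices at least $\alpha$ exactly when $\alpha^2\ge\alpha+1$.

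Section 1 states the results and proves the bound for all schedules. Section 2 describes and analyzes the splitter, and Section 3 concludes. Two remaining proofs are in the Appendix.

## 1 Heavy-Tailed Limits for Schedulers with Few Open Jobs

### 1.1 Definitions and Preliminary Results

Job $i\in\mathbb Z$ has size $B_i>0$ and arrives at time $T_i$, with $T_0=0$. The interarrival times $\tau_i=T_i-T_{i-1}\ge0$ are stationary and ergodic with mean $1/\lambda\in(0,\infty)$. The sizes are i.i.d. and independent of the arrival times. The server has capacity one. We write $B=B_0$ and $\bar F(x)=\mathbb P[B>x]$, and assume $\rho=\lambda\mathbb E[B]<1$.

The letter $H$ denotes a large constant whose value may change. A function of $x$ is *negligible* if it is $O(x^{-q})$ for every $q$. We assume throughout that
$$\mathbb P[T_n<(1/\lambda-\delta)n]\ \text{ is negligible in } n \text{ for every }\delta>0.\tag{1.1}$$
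Every renewal process satisfies (1.1), by the Chernoff bound. For the negative results we also exclude long gaps between arrivals:
$$\mathbb P[T_n>(1/\lambda+\delta)n]\ \text{ is negligible in } n\text{ for every }\delta>0.\tag{1.2}$$
Since $\tau_1\le T_n$, condition (1.2) implies that all moments of $\tau_1$ are finite. It holds for every renewal process with this property, including the Poisson process.

**Definition 1.1.** We write $B\in\mathcal R_\alpha$ if $\bar F(tx)/\bar F(x)\to t^{-\alpha}$ for all $t>0$. We write $B\in\mathcal{IR}$ if $\lim_{t\uparrow1}\limsup_{x\to\infty}\bar F(tx)/\bar F(x)=1$.

We have $\mathcal R_\alpha\subset\mathcal{IR}$. If $B\in\mathcal{IR}$, then $\bar F(\epsilon x)=O(\bar F(x))$ for every $\epsilon>0$, and $x^{-q}=o(\bar F(x))$ for some $q$.

**Definition 1.2.** In a given schedule, let $S_i\ge T_i$ be the time at which the service of job $i$ starts, and let $V_i<\infty$ be its sojourn time. The job is *open* during $(S_i,T_i+V_i)$. The schedule is *$K$-limited* if at most $K$ jobs are open at any time. It is *stationary* if $\{(\tau_i,B_i,S_i-T_i,V_i)\}$ is a stationary sequence.

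Such a schedule may idle, randomize and depend on future arrivals. Any system of $K$ FIFO classes is $K$-limited, however the server is shared among the classes. We write $V=V_0$ and define the tail index
$$\operatorname{ind}(V)=\sup\{s\ge0:\mathbb E[V^s]<\infty\}=\sup\{s\ge0:\mathbb P[V>x]=O(x^{-s})\}.$$
If $f(i,j)\ge0$ is defined from a stationary sequence in a shift invariant way, then
$$\mathbb E\sum_jf(0,j)=\mathbb E\sum_if(i,0).\tag{1.3}$$

For $\alpha>1$ and $\beta>0$, define
$$b_1=\alpha-1,\qquad b_{k+1}=\begin{cases}\alpha-1+\dfrac{\alpha b_k}{\beta-b_k},&b_k<\beta,\\[2mm] \infty,&b_k\ge\beta.\end{cases}\tag{1.4}$$
Let $\alpha_K=(2\cos(\pi/(2K+1))-1)^{-1}$, with $\alpha_1=\infty$.

**Lemma 1.1.** *There is a unique $\beta_K=\beta_K(\alpha)>0$ such that $b_K-\beta$ has the sign of $\beta_K-\beta$ for all $\beta>0$. Furthermore, $\beta_K-\alpha$ has the sign of $\alpha-\alpha_K$, and $\beta_K-1$ has the sign of $\alpha-\sec^2(\pi/(2K+2))$.*

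The **proof** is given in the Appendix.

### 1.2 Optimal Tails

**Theorem 1.1.** *Let $B\in\mathcal R_\alpha$ with $\alpha>1$, assume (1.1) and (1.2), and let $K\ge1$. Every stationary $K$-limited schedule satisfies*
$$\operatorname{ind}(V)\le\min\{\alpha,\beta_K(\alpha)\}.$$
*Equality is attained by $K$ FIFO classes under preemptive static priority, with an online splitter that depends only on $K$ and $\alpha$. In particular, index $\alpha$ is attainable if and only if $\alpha\ge\alpha_K$.*

**Theorem 1.2.** *Let $K\ge2$ and assume (1.1).*

*(i) There is an online splitter into $K$ FIFO classes, depending only on $K$, such that (0.1) holds under preemptive static priority whenever $B\in\mathcal{IR}$ and $\mathbb E[B^p]<\infty$ for some $p>\alpha_K$.*

*(ii) For every $p>\alpha_K$ there is such a splitter, depending only on $K$ and $p$, that uses only comparisons of each job with preceding arrivals and gives (0.1) whenever $B\in\mathcal{IR}$ and $\mathbb E[B^p]<\infty$.*

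*(iii) If (1.2) holds and $\bar F(x)\sim Cx^{-\alpha}$ with $C>0$ and $1<\alpha\le\alpha_K$, then no stationary $K$-limited schedule satisfies (0.1).*

**Remark 1.** The first two indices are $\beta_1=\alpha-1$ and $\beta_2=\alpha-1+\sqrt{\alpha(\alpha-1)}$. In the setting of Theorem 1.1, a finite mean sojourn time is attainable when $\alpha$ is above $\sec^2(\pi/(2K+2))$ and unattainable when it is below.

| $K$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| threshold $\alpha_K$ for the SRPT tail | $\infty$ | 1.618 | 1.247 | 1.137 | 1.035 |
| threshold for a finite mean | 2 | 1.333 | 1.172 | 1.106 | 1.031 |

The condition $\alpha>\alpha_K$ reads $2K+1>\pi/\arccos\frac{\alpha+1}{2\alpha}$. Hence the least such $K$ is asymptotic to $\pi/(2\sqrt{\alpha-1})$ as $\alpha\downarrow1$.

**Remark 2.** The proof of the bound in Theorem 1.1 uses only that job $i$ is open for a time at least $B_i$ and that at most $K$ jobs are open together. It therefore also applies to $K$ nonpreemptive servers, each of capacity one.

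**Remark 3.** Let $B\in\mathcal R_\alpha$, $\alpha>1$. Suppose that there are finitely many FIFO classes and that the class of job $i$ is a fixed function of $B_{i-m},\dots,B_i$. For large $x$, with probability at least $x\bar F(x)/H$, some job $j<-m$ has $T_j>-x$ and $B_j>2x$. The class of job $0$ is independent of the arrival times and of the sizes with indices below $-m$. So job $0$ joins the class of the latest such $j$ with conditional probability bounded away from zero, and then $V>x$. Thus $\operatorname{ind}(V)\le\alpha-1$ for every fixed window $m$.

The positive parts of both theorems are proved in Section 2, and Theorem 1.2(iii) in the Appendix.

**Proof of the bound in Theorem 1.1.** Since $V\ge B$, we have $\operatorname{ind}(V)\le\alpha$. Suppose that $\beta_K<\alpha$ and $\mathbb P[V>x]=O(x^{-\beta'})$ for some $\beta'>\beta_K$. Fix $\beta$ with $\beta_K<\beta<\min(\alpha,\beta')$. By Lemma 1.1, the numbers $b_1,\dots,b_K$ are smaller than $\beta$. Therefore $a_k=(\beta-b_k)/\alpha$ satisfies
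$$0<\alpha a_k<1,\qquad b_k+\alpha a_k=\beta,\qquad 1+b_{k+1}=\beta/a_k,\qquad1\le k\le K.\tag{1.5}$$

Put $x_1=x$ and $x_{k+1}=x_k^{a_k}$. A job has *type* $k$, for $1\le k\le K+1$, if its size lies in $(x_k,2x_k]$. This has probability $\pi_k=x_k^{-\alpha+o(1)}$, and the types are disjoint for large $x$.

Call every job of type 1 *nested*. A nested job $j$ of type $k$ *exposes* each job $i$ of type $k+1$ with
$$S_j<T_i\le S_j+x_k/4.$$
An exposed job $i$ is *nested* if $V_i\le x_k/4$. In that case $i$ departs by time $S_j+x_k/2$, so its open interval is contained in that of $j$. Hence a $K$-limited schedule has no nested job of type $K+1$.

Let $g_k$ be the probability that job $0$ is nested and of type $k$. We obtain a contradiction by proving that
$$g_k\ge x_k^{-1-b_k+o(1)},\qquad1\le k\le K+1.\tag{1.6}$$
This holds for $k=1$. Assume that it holds for some $k\le K$, and let $n=\lfloor\lambda x_k/8\rfloor$.

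Call an index $i$ *rich* if $T_{i+n}-T_i\le x_k/4$ and at least $n\pi_{k+1}/2$ of the jobs $i+1,\dots,i+n$ have type $k+1$. By (1.5), $n\pi_{k+1}$ grows like a positive power of $x$. The Chernoff bound and (1.2) show that $\mathbb P[0\text{ is not rich}]$ is negligible.

Attach each job $j$ of type $k$ to the index $i$ for which $T_i\le S_j<T_{i+1}$. Jobs of type $k$ that start within an interval of length $x_k$ are open simultaneously. So at most $K(1+\tau_{i+1}/x_k)$ of them are attached to $i$. By (1.3), the probability that job $0$ has type $k$ and is attached to an index that is not rich is at most
$$K\,\mathbb E[1+\tau_1/x_k;\ 0\text{ is not rich}].$$
This is negligible by the Cauchy–Schwarz inequality, and hence smaller than $g_k/2$ for large $x$.

A nested job of type $k$ attached to a rich index exposes at least $n\pi_{k+1}/2$ jobs. Each job is exposed by at most $K$ others, since these are all open when it arrives. By (1.3) and (1.5),
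$$\mathbb P[0\text{ is an exposed job of type }k+1]\ge\frac{g_k\,n\,\pi_{k+1}}{4K}\ge x_k^{-\beta+o(1)}.\tag{1.7}$$
Subtracting $\mathbb P[V>x_k/4]=O(x_k^{-\beta'})$ gives
$$g_{k+1}\ge x_k^{-\beta+o(1)}=x_{k+1}^{-1-b_{k+1}+o(1)},$$
which proves (1.6). $\square$

## 2 Adaptive Splitting into FIFO Classes

The preceding proof suggests that a class holding a job of size $y$ should turn away jobs smaller than a suitable power of $y$, for a time of order $y$. The following splitter does this without observing the queues.

### 2.1 Counter Splitting

The classes are $1,\dots,K$. Each is served in FIFO order, and a class with a larger number has preemptive resume priority. Fix exponents $a_1,\dots,a_{K-1}\in(0,1)$, and put $a_K=0$ and $w(y)=y\log(e+y)$. Each job has a *mark* $X_i>0$, which in the basic version is its size $B_i$.

The splitter keeps counters $Z_1,\dots,Z_{K-1}$ and treats job $i$ as follows.

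1. It assigns the job to the first class $k<K$ with $X_i\ge Z_k^{a_k}$, or to class $k=K$ if there is none.
2. It replaces $Z_l$ by $\max(Z_l,2w(X_i))$ for every $l\le\min(k,K-1)$.
3. It replaces every counter $Z_l$ by $(Z_l-1)^+$.

The logarithm in $w$ removes the need to know the load.

To define the stationary version, let $\mathcal J_k$ be the set of jobs of class at least $k$. Set $\mathcal J_1=\mathbb Z$, $\mathcal J_{K+1}=\emptyset$ and, successively for $k<K$,
$$Z_k(i)=\sup_{j<i,\ j\in\mathcal J_k}\big(2w(X_j)-(i-j)\big)^+,\qquad\mathcal J_{k+1}=\{i\in\mathcal J_k:X_i<Z_k(i)^{a_k}\},\tag{2.1}$$
where an empty supremum is zero. Our marks satisfy $\mathbb E[w(X_0)]<\infty$, so the counters are finite by the Borel–Cantelli lemma. Since $\rho<1$, the busy periods are finite (Loynes, 1962), and we obtain a stationary $K$-limited schedule.

For Theorem 1.2 we use the exponents
$$a_k=\frac{\cos\big((k+\frac12)\varphi\big)}{\cos\big((k-\frac12)\varphi\big)},\qquad\varphi=\frac\pi{2K+1}.\tag{2.2}$$

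#### 2.1.1 Splitting by Comparisons

Suppose that sizes can only be compared, with ties broken by i.i.d. uniform tags. For an integer $M$ and a number $r>1$, define
$$R_i=\min\{n:\ M\text{ of the jobs }i-n,\dots,i-1\text{ are larger than job }i\},\qquad X_i=R_i^{1/r}.\tag{2.3}$$
Thus $R_i$ is the shortest window for which the splitter of Jelenković, Kang and Tan (2008) would place job $i$ in its class $M$. We fix the rank and record the window, whereas they fix the window and record the rank. By symmetry, $\mathbb P[R_i>n]\le M/(n+1)$, so $\mathbb E[w(X_0)]<\infty$.

### 2.2 Queueing Analysis

For given exponents, let $c_1=1$, $c_{k+1}=1+c_k/a_k$ for $k<K$, and
$$\gamma(r)=\min_{1\le k\le K}\{(r-1)c_k+ra_k\}.\tag{2.4}$$

**Theorem 2.1.** *Let $X_i=B_i$ and $\mathbb E[B^r]<\infty$ for some $r>1$. Then $\operatorname{ind}(V)\ge\min\{r,\gamma(r)\}$. If, in addition, $\gamma(r)>r$ and $B\in\mathcal{IR}$, then (0.1) holds.*

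The proof needs two events and two lemmas, which apply to both kinds of marks. Let $Y=\{Y_i\}$ be a positive sequence. The classes below are always those produced by the marks $X$.

Let $\mathcal D^Y(y)$ be the event that, with $k$ the class of job $0$, some $j<0$ in $\mathcal J_k$ has $Y_j>y$ and $|j|\le w(Y_j)$. For $Y=B$, this says that job $0$ does not have priority over a recent large job.

For $\omega>1$, let $\mathcal C^Y_\omega(y)$ be the event that, for some $k\le K$, there is a *chain* $j_1<\dots<j_k<j_{k+1}=0$ with $Y_{j_k}>y$ and
$$\begin{aligned}j_{l+1}-j_l&\le Y_{j_l}^{\omega}&&\text{for }l\le k,\\ Y_{j_{l+1}}&\le Y_{j_l}^{\omega a_l}&&\text{for }l<k,\\ Y_0&\ge Y_{j_k}^{a_k/\omega}&&\text{if }k<K.\end{aligned}\tag{2.5}$$

**Lemma 2.1.** *(a) For every $\omega>1$ and all large $y$, we have $\mathcal D^X(y)\subset\mathcal C^X_\omega(y)$.*

*(b) Let the $Y_i$ be i.i.d. with $\mathbb P[Y_0\ge y]\le Hy^{-r}$, where $r>1$, and let $0<\gamma<\gamma(r)$. There is $\omega>1$, depending only on $r$, $\gamma$ and the exponents, such that for $y\ge1$,*
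$$\mathbb P[\mathcal C^Y_\omega(y)]\le H\,\mathbb E[Y_0^{r-\gamma};Y_0>y]\le Hy^{-\gamma}.$$

**Proof.** (a) Take $y\ge1$ so large that $2w(z)\le z^\omega$ for all $z\ge y$, and $2w(y)\le y^{1/a_l}$ for all $l<K$. Let $j_k$ be the job $j$ in the definition of $\mathcal D^X(y)$. Then $|j_k|\le X_{j_k}^\omega$. If $k<K$, then $Z_k(0)\ge w(X_{j_k})\ge X_{j_k}$. Since job $0$ has class $k$, it follows that $X_0\ge X_{j_k}^{a_k}$.

Suppose that $j_{l+1}\in\mathcal J_{l+1}$ has been chosen and has a mark larger than $y$. By (2.1), some $j_l<j_{l+1}$ in $\mathcal J_l$ satisfies
$$2w(X_{j_l})>(j_{l+1}-j_l)+X_{j_{l+1}}^{1/a_l}.$$
This forces $X_{j_l}>y$, so the left side is at most $X_{j_l}^\omega$. The first two conditions in (2.5) follow, and we continue down to $l=1$.

(b) For every real $s<r$ and $z\ge1$, we have $\mathbb E[Y_0^s;Y_0\ge z]\le Hz^{s-r}$. This gives the second inequality.

For the first, take $\omega<r$. Let $h_k(z)$ be the probability, given $Y_j=z$, that there are $j_1<\dots<j_k=j$ satisfying the first two conditions in (2.5) for all $l<k$. Then $h_1=1$, and a union bound over the position of the preceding member gives
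$$h_{k+1}(z)\le\mathbb E\big[Y_0^\omega h_k(Y_0);\ Y_0\ge z^{1/(\omega a_k)}\big].$$
Hence $h_k(z)\le Hz^{-e_k}$ for $z\ge1$, where $e_1=0$ and $e_{k+1}=(e_k+r-\omega)/(\omega a_k)$. A further union bound over $j_k$, together with the independence of $Y_0$ from the past, yields
$$\mathbb P[\mathcal C^Y_\omega(y)]\le H\sum_{k=1}^K\mathbb E\big[Y_0^{\,\omega-e_k-ra_k/\omega};\ Y_0>y\big].$$
At $\omega=1$ we have $e_k+r-1=(r-1)c_k$, so every exponent in this sum is at most $r-\gamma(r)$. By continuity, they are all at most $r-\gamma$ when $\omega$ is close to one. $\square$

The next lemma uses the familiar truncation approach to heavy-tailed sojourn times, as in Jelenković and Momčilović (2003).

**Lemma 2.2.** *Let $\mathbb E[B^r]<\infty$ for some $r>1$. For every $\delta\in(0,1-\rho)$ and $q>0$, there is $\epsilon\in(0,1-\rho)$ such that*
$$\mathbb P[V>x]\le\bar F((1-\rho-\delta)x)+\mathbb P[\mathcal D^B(\epsilon x)]+\mathbb P[\mathcal E(x)]+O(x^{-q}),\tag{2.6}$$
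*where $\mathcal E(x)$ is the event that some $j\ge1$ in $\mathcal J_2$ has $B_j>\epsilon x$, $T_j\le x$ and $T_j<V$.*

**Proof.** We may assume $r\le2$. Put $\mu=\mathbb E[B]$, and fix $\eta>0$ with $2\eta<1/\lambda-\mu$ and $(4+\mu)\eta<\delta$.

We use the following form of the inequality of Bennett (1962). If independent variables with values in $[0,b]$ have second moments summing to at most $v$, then their sum exceeds its mean by $t$ with probability at most $(ev/(bt))^{t/b}$. Since $\mathbb E[B^2;B\le\epsilon y]\le(\epsilon y)^{2-r}\mathbb E[B^r]$, we obtain, for $n\le Hy$,
$$\mathbb P\Big[\sum_{j=1}^nB_j\mathbf 1\{B_j\le\epsilon y\}>n\mu+\eta y\Big]\le(Hy^{1-r})^{\eta/\epsilon}=O(y^{-q-1}),$$
provided that $\epsilon$ is small enough.

Apply this bound with $y=x+n$ for every $n$, and with $y=x$ for $n=\lceil(\lambda+\eta)x\rceil$. Together with (1.1), it shows that, outside an event of probability $O(x^{-q})$, the following hold for all $n\ge0$:
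$$\begin{gathered}\sum_{j=-n}^{-1}B_j\mathbf 1\{B_j\le\epsilon(x+n)\}\le n\mu+\eta(x+n),\qquad-T_{-n}\ge\frac n\lambda-\eta(x+n),\\ \sum_{j\ge1,\ T_j\le x}B_j\mathbf 1\{B_j\le\epsilon x\}\le(\rho+\eta\mu+2\eta)x.\end{gathered}\tag{2.7}$$
The bound on $T_{-n}$ is automatic for $n\le\lambda\eta x$, so (1.1) is needed only for larger $n$.

Suppose that $V>x$ and that job $0$ has class $k$. Let job $-n$ begin the busy period of the stream $\mathcal J_k$ that contains job $0$. Later jobs of class $k$ receive no service before job $0$ departs. Hence
$$x-T_{-n}\le B_0+\sum_{-n\le j<0,\ j\in\mathcal J_k}B_j+\sum_{j\ge1,\ T_j\le x,\ j\in\mathcal J_{k+1}}B_j.\tag{2.8}$$
Outside $\mathcal E(x)$, every term of the last sum is at most $\epsilon x$. Outside $\mathcal D^B(\epsilon x)$, a term of the first sum that exceeds $\epsilon x$ satisfies $w(B_j)<|j|$, and hence $B_j\le\epsilon n$ for large $x$. Substituting (2.7) into (2.8) then gives $B_0\ge(1-\rho-(4+\mu)\eta)x$, which proves the lemma. $\square$

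#### 2.2.1 Size Marks

**Proof of Theorem 2.1.** We begin with the *upper bound*. Fix $0<\gamma<\gamma(r)$. By Lemma 2.1,
$$\mathbb P[\mathcal D^B(\epsilon x)]\le H\,\mathbb E[B^{r-\gamma};B>\epsilon x]\le Hx^{-\gamma}.\tag{2.9}$$

The event $\mathcal E(x)$ is empty if $K=1$. Otherwise, $j\in\mathcal J_2$ and $X_j>\epsilon x\ge1$ imply $Z_1(j)>\epsilon x$. Both $Z_1(j)$ and the event $\{T_j<V\}$ are determined by the arrival times and the jobs preceding $j$, so they are independent of $B_j$. Therefore
$$\mathbb P[\mathcal E(x)]\le\bar F(\epsilon x)Q(x),\qquad Q(x)\triangleq\sum_{j\ge1}\mathbb P[T_j\le x,\ T_j<V,\ Z_1(j)>\epsilon x].\tag{2.10}$$
Since $\sum_j\mathbb P[T_j<j/(2\lambda)]<\infty$ by (1.1), we have
$$Q(x)\le\sum_{j\ge1}\mathbb P[T_j\le\min(V,x)]\le H+2\lambda\,\mathbb E[\min(V,x)].\tag{2.11}$$

Let $s_*=\min(r,\gamma)$. For large $x$, (2.6) now gives
$$\mathbb P[V>x]\le Hx^{-s_*}+Hx^{-r}\,\mathbb E[\min(V,x)].$$
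If $\mathbb P[V>x]=O(x^{-s})$ with $0\le s<1$, then $\mathbb E[\min(V,x)]=O(x^{1-s})$, and the exponent $s$ improves to $\min(s_*,s+r-1)$. Starting from $s=0$, we reach any exponent below $s_*$ in finitely many steps. Letting $\gamma\uparrow\gamma(r)$ proves the first assertion.

Now let $\gamma(r)>r$, which forces $K\ge2$, and let $B\in\mathcal{IR}$. Choose $\gamma>r$. The middle term in (2.9) is then at most $Hx^{r-\gamma}\bar F(\epsilon x)=o(\bar F(x))$.

By the first assertion, $\mathbb E[V]<\infty$, so (2.11) gives $\sum_j\mathbb P[T_j<V]<\infty$. Each term of $Q(x)$ tends to zero because $Z_1(j)$ is finite. Thus $Q(x)\to0$ by dominated convergence, and $\mathbb P[\mathcal E(x)]=o(\bar F(x))$. Taking $q$ large in (2.6) and then letting $\delta\downarrow0$, we obtain
$$\limsup_{x\to\infty}\frac{\mathbb P[V>x]}{\bar F((1-\rho)x)}\le1.$$

For the *lower bound*, fix $\delta>0$ and choose $L$ with $\lambda\mathbb E[B;B\le L]>\rho-\delta$. Let $A(t)$ be the total size of the jobs $j\ge1$ with $T_j<t$ and $B_j\le L$. The event
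$$\Omega_x=\Big\{Z_1(0)\le\delta x,\quad T_{\lceil2\lambda x\rceil}>x,\quad\sup_{0\le t\le x}(t-A(t))\le(1-\rho+\delta)x\Big\}$$
is independent of $B_0$. Its probability tends to one by the law of large numbers.

Suppose that $\Omega_x$ holds, $B_0>(1-\rho+\delta)x$, and $x$ is large. Then job $0$ enters class 1. Every $j\ge1$ with $T_j\le x$ satisfies $j\le w(X_0)$, so $Z_1(j)\ge X_0$. If also $B_j\le L$, then $X_j<X_0^{a_1}$, and job $j$ has priority over job $0$. Thus $V\le x$ would imply $V\ge B_0+A(V)$, which contradicts $\Omega_x$. It follows that
$$\mathbb P[V>x]\ge\mathbb P[\Omega_x]\,\bar F((1-\rho+\delta)x).$$
Letting $x\to\infty$ and then $\delta\downarrow0$ completes the proof. $\square$

**Proof of Theorem 1.2(i) and of attainability in Theorem 1.1.** First let $\alpha\le\alpha_K$. Evaluate (1.4) at $\beta=\beta_K\le\alpha$, and choose $a_k=(\beta_K-b_k)/\alpha$. These exponents lie in $(0,1)$ for $k<K$, and $a_K=0$. By induction, $b_k=(\alpha-1)c_k$. Hence, at $r=\alpha$, all $K$ expressions in (2.4) equal $\beta_K$. Theorem 2.1 with $r\uparrow\alpha$ gives $\operatorname{ind}(V)\ge\beta_K$.

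For $K\ge2$ and $\alpha=\alpha_K$, these exponents are those in (2.2), by (A.1) in the Appendix. With this choice, each expression in (2.4) is affine in $r$, equals $\alpha_K$ at $r=\alpha_K$, and has slope $c_k+a_k>1$. Consequently,
$$\gamma(r)>r\qquad\text{for all }r>\alpha_K.\tag{2.12}$$
Theorem 2.1 now gives Theorem 1.2(i), which also settles the case $\alpha>\alpha_K$ of Theorem 1.1. $\square$

#### 2.2.2 Comparison Marks

**Proof of Theorem 1.2(ii).** Use the exponents (2.2) and the marks (2.3) with $r=(p+\alpha_K)/2$. By (2.12), we may fix $\gamma\in(r,\gamma(r))$ and take $\omega$ from Lemma 2.1(b). Below, $\eta>0$ is small in terms of $K$ and $p$ only, and $M>(r+1)/\eta$.

The sizes and tags define i.i.d. uniform variables $U_i\in[\bar F(B_i),\bar F(B_i-)]$ such that, almost surely, job $j$ is larger than job $i$ exactly when $U_j<U_i$. Put $Y_i=U_i^{-1/r}$. Then $\mathbb P[Y_i\ge y]=y^{-r}$ for $y\ge1$, and Markov's inequality gives $Y_i\ge B_i^{p/r}/H$.

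*1. The marks are close to $Y$.* Given $U_i=u$, the variable $R_i$ is a sum of $M$ geometric variables with parameter $u$. Union bounds give, for $t\ge1$,
$$\mathbb P[U_iR_i<1/t]\le t^{-M},\qquad\mathbb P[U_iR_i>t]\le Me^{1-t/M}.$$
Take $\epsilon$ from Lemma 2.2, set $y=\bar F(\epsilon x)^{-1/r}$, and define
$$\mathcal G=\big\{|\log(X_j/Y_j)|\le\eta\log(y+|j|)\text{ for all }j\in\mathbb Z\big\}.$$
Since $X_j/Y_j=(U_jR_j)^{1/r}$,
$$\mathbb P[\mathcal G^c]\le H\sum_j(y+|j|)^{-\eta M}=o(y^{-r})=o(\bar F(x)).$$

Call job $j$ *relevant* if $B_j>\epsilon x$ and $|j|\le w(B_j)$. For large $x$, a relevant job has $Y_j\ge\max(y,|j|)$. On $\mathcal G$, it therefore has $X_j\ge Y_j(2Y_j)^{-\eta}>Y_j^{1-2\eta}$. If $(1-2\eta)p>r$, this gives
$$X_j>\max(B_j,y^{1-2\eta})\qquad\text{on }\mathcal G\text{, for every relevant }j.\tag{2.13}$$

*2. Earlier large jobs.* By (2.13) and Lemma 2.1(a),
$$\mathcal D^B(\epsilon x)\cap\mathcal G\subset\mathcal D^X(y^{1-2\eta})\subset\mathcal C^X_{1+\eta}(y^{1-2\eta}).$$
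Consider a chain that realizes the last event. For small $\eta$ we have $(1+\eta)a_l<1$, so $X_{j_1}\ge\dots\ge X_{j_k}$. Hence $|j_l|\le KX_{j_l}^{1+\eta}$ and, for large $x$, $y+|j_l|\le X_{j_l}^2$. On $\mathcal G$, it follows that
$$X_{j_l}^{1-2\eta}\le Y_{j_l}\le X_{j_l}^{1+2\eta}\quad(l\le k),\qquad Y_0\ge X_0X_{j_k}^{-2\eta}.$$
If $\eta$ is small enough, the same indices therefore satisfy (2.5) for $Y$ and $\omega$, with $Y_{j_k}>y^{1-4\eta}$. We also require $(1-4\eta)\gamma>r$. Lemma 2.1(b) then yields
$$\mathbb P[\mathcal D^B(\epsilon x)]\le Hy^{-(1-4\eta)\gamma}+\mathbb P[\mathcal G^c]=o(\bar F(x)).$$

*3. Later large jobs.* The event $T_{\lceil2\lambda x\rceil}\le x$ has negligible probability. Outside it, for large $x$, every $j\ge1$ with $T_j\le x$ and $B_j>\epsilon x$ is relevant, and so has $X_j>\epsilon x$ on $\mathcal G$. Thus (2.10) holds with an additional term $o(\bar F(x))$. The argument following (2.11) again gives $\mathbb E[V]<\infty$, then $Q(x)\to0$, and then the upper bound in (0.1).

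*4. The lower bound.* The earlier argument used only two properties of the marks: $X_0\ge B_0$, and $X_j<X_0^{a_1}$ whenever $1\le j\le2\lambda x$ and $B_j\le L$. Suppose that $\mathcal G$ holds and $B_0>(1-\rho+\delta)x$. Job $0$ is relevant, so (2.13) gives the first property and $X_0>y^{1-2\eta}$.

For $j$ as above, $Y_j\le\bar F(L)^{-1/r}$, and $j\le y$ when $x$ is large. Hence $X_j\le Hy^\eta$, which gives the second property if $\eta<(1-2\eta)a_1$. Removing $\mathcal G^c$ costs only $o(\bar F(x))$, and the lower bound follows. $\square$

## 3 Conclusion

For i.i.d. regularly varying sizes and arrivals satisfying (1.1) and (1.2), a limit of $K$ open jobs allows the tail index $\min\{\alpha,\beta_K(\alpha)\}$ and no more. Static priority among $K$ FIFO classes attains this index once the splitter remembers each large job for slightly longer than it takes to serve. Above $\alpha_K$, the same architecture has the exact SRPT asymptotics, even when it is driven by comparisons alone.

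Below $\alpha_K$ we have identified the optimal index, but not the exact order of the optimal tail. Our proofs allow correlated arrival times but use the independence of the sizes. It remains open how many classes are needed when large jobs arrive in clusters.

## Appendix

### Proof of Lemma 1.1

The map from $(b_k,\beta)$ to $b_{k+1}\in(0,\infty]$ in (1.4) is continuous, nondecreasing in $b_k$ and nonincreasing in $\beta$. Hence $b_K$ is a continuous nonincreasing function of $\beta$. It is at least $\alpha-1$ and tends to $\alpha-1$ as $\beta\to\infty$. This proves the first assertion.

Put $u_k=\beta-b_k$. Then $u_1=\beta+1-\alpha$, and $u_{k+1}=\beta+1-\alpha\beta/u_k$ whenever $u_k>0$.

For $\beta=\alpha$, define $\varphi\in(0,\pi/3)$ by $2\cos\varphi=1+1/\alpha$. The identity $\cos(t+\varphi)+\cos(t-\varphi)=2\cos\varphi\cos t$ gives
$$u_k=\alpha\,\frac{\cos\big((k+\frac12)\varphi\big)}{\cos\big((k-\frac12)\varphi\big)},\tag{A.1}$$
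as long as the preceding terms are positive. If $(2K+1)\varphi<\pi$, then $u_1,\dots,u_K>0$, so $b_K<\alpha$. If $(2K+1)\varphi=\pi$, then $b_K=\alpha$. Otherwise, either $u_k\le0$ for some $k<K$, or $u_K<0$, and in both cases $b_K>\alpha$. Since $\varphi$ increases with $\alpha$ and equals $\pi/(2K+1)$ at $\alpha_K$, the second assertion follows.

For $\beta=1$, define $\psi\in(0,\pi/2)$ by $\cos\psi=\alpha^{-1/2}$. The same identity gives $u_k=\sqrt\alpha\cos((k+1)\psi)/\cos(k\psi)$, as long as the preceding terms are positive. Hence $b_K-1$ has the sign of $(K+1)\psi-\pi/2$, which proves the last assertion. $\square$

### Proof of Theorem 1.2(iii)

By Theorem 1.1, we may assume $\alpha=\alpha_K$. Suppose that a stationary $K$-limited schedule satisfies (0.1). Let $O_j=T_j+V_j-S_j$ be the length of the open interval of job $j$.

*1. Large jobs must yield to small ones.* This step adapts an idea of Wierman and Zwart (2012). Fix $\delta\in(0,1)$, and call job $j$ *hasty* if $x<B_j\le2x$ and $(1-\rho)O_j<(1-\delta)B_j$. Such a job has $O_j\le t_0\triangleq2x/(1-\rho)$.

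Choose $L$ so that $\rho_L=\lambda\mathbb E[B;B\le L]$ is positive and $\rho-\rho_L\le\delta(1-\rho)/8$. Call jobs of size at most $L$ *small*. Call an index $i$ *regular* if every interval $(s,t]$ with $T_i\le s<T_{i+1}$ and $s\le t\le s+t_0$ receives at least $\rho_L(t-s)-\delta x/8$ units of small work.

An index fails to be regular with negligible probability. This follows by applying (1.1), (1.2) and the Chernoff bound at finitely many multiples of a small fraction of $x$, and using monotonicity between them. As in Section 1.2, the probability that job $0$ is hasty and attached to an irregular index is then negligible.

Let $j$ be hasty and attached to a regular index. The small jobs arriving in $(S_j,S_j+O_j-\delta x/8]$ bring at least $\rho_LO_j-\delta x/4$ units of work. At most $O_j-B_j$ units of this work are served before $j$ departs. The remainder is at least
$$B_j-(1-\rho)O_j-(\rho-\rho_L)t_0-\delta x/4\ge\delta x/2.$$
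Thus at least $\delta x/(2L)$ of these jobs have sojourn times above $\delta x/8$. Each is counted for at most $K$ hasty jobs. By (1.3) and (0.1), job $0$ is hasty with probability $O(x^{-\alpha-1})$. Summing over $x,2x,4x,\dots$ gives
$$\mathbb P[B>x,\ (1-\rho)O_0<(1-\delta)B]=O(x^{-\alpha-1}).\tag{A.2}$$

*2. Large jobs account for the whole tail and start early.* Since $V\ge O_0$, (A.2) implies
$$\mathbb P[V>x,\ B>(1-\rho)x]\ge\bar F\big((1-\rho)x/(1-\delta)\big)-O(x^{-\alpha-1}).$$
Comparing with (0.1) and letting $\delta\downarrow0$, we obtain
$$\mathbb P[V>x,\ B\le(1-\rho)x]=o(x^{-\alpha}).\tag{A.3}$$

Take $\delta=(1-\rho)/24$, and apply (A.3) at the points $(1+l\delta)x/(1-\rho)$ for $1\le l\le\lceil1/\delta\rceil$. Outside an event of probability $o(x^{-\alpha})$, the condition $x<B\le2x$ then implies $(1-\rho)V\le B+\delta x$. Together with (A.2) and $S_0=V-O_0$, this gives
$$\mathbb P[x<B\le2x,\ S_0>x/8]=o(x^{-\alpha}).\tag{A.4}$$

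*3. Nesting.* Repeat the argument of Section 1.2 with $\beta=\alpha$. Now $\alpha a_1=1$, $0<\alpha a_k<1$ for $1<k<K$, and $a_K=0$. We let type $K+1$ consist of the small jobs, so that $\pi_{k+1}$ is of exact order $x_k^{-\alpha a_k}$ for every $k\le K$. We claim that
$$g_{k+1}\ge x_k^{-\alpha}/H,\qquad1\le k\le K.$$
By (A.3), job $0$ is an exposed job of type $k+1$ that is not nested with probability $o(x_k^{-\alpha})$. It therefore suffices to prove the claimed bound for exposed jobs.

For $k=1$, note that $\pi_2$ is of order $1/x$. So, with probability at least $x^{-\alpha}/H$, job $0$ has type 1 and a job of type 2 arrives in $(x/8,x/4]$. By (A.4), job $0$ exposes that job outside an event of probability $o(x^{-\alpha})$. A job is exposed at most $K$ times, so (1.3) gives the bound.

For $k\ge2$, we have $\alpha a_k<1$, so the first inequality in (1.7) applies. The claim for $k-1$ says that $g_k\ge x_k^{-1-b_k}/H$. The probability in (1.7) is thus at least $x_k^{-b_k-\alpha a_k}/H=x_k^{-\alpha}/H$.

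Hence $g_{K+1}>0$, which is impossible in a $K$-limited schedule. $\square$
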